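# Exact Adjustable Regret for One-Way Trading with Fixed Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

When trading is free, the robust one-way trading problem has a closed-form solution under the adjustable regret criterion. This paper extends that solution to a constant fee per sale, for deterministic policies and prices in a fixed interval. For every horizon, fee and positive control parameter, the best regret guarantee and an optimal policy are obtained exactly in terms of functions of one variable. Each function is an explicit sum on a single interval, whose endpoints are determined recursively, and a finite-dimensional minimum outside it. With a positive fee, the guarantee increases with the horizon only up to a finite critical horizon, beyond which a fixed ladder of reservation prices is optimal. As the fee $c$ vanishes with the price bounds and control parameter fixed, the critical horizon is asymptotic to an explicit multiple of $c^{-1/2}$. The $\sqrt c$ term of the guarantee is found for all horizons of that order or longer.

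*Keywords:* robust optimization, adjustable regret, one-way trading, fixed costs, competitive ratio

## 1. Introduction.

One-way trading is a basic model of sequential decisions without a distribution: a divisible stock must be sold within $T$ periods at prices known only to lie in $[m,M]$. El-Yaniv et al. (2001) find the optimal competitive ratio by a threat-based policy, and Wang et al. (2016) find the minimax absolute regret. Lan (2023) unifies the two through adjustable regret minimization (ARM), which compares the reward with $\beta$ times the ex post optimum. Theorem 7 of that paper gives the best guarantee from any history in closed form. At the start it equals

$$\beta(M-m)\left(\max\left\{0,\,1-\frac1{\beta T}\right\}\right)^{T}-(1-\beta)m .$$

These policies may make a small sale in every period, which is expensive if each sale carries a fee. Some other frictions are already studied, such as rate limits (Wang et al. 2025) and penalties proportional to changes in the trading rate (Lechowicz et al. 2023). A fixed fee is different, since it makes the reward discontinuous and the number of sales a decision to be adapted to the prices.

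The closest earlier work concerns absolute regret. Wang and Lan (2022) treat a limited number of transactions and derive heuristics for fixed costs. Wang et al. (2023) report that analytical results with fixed costs are very difficult to obtain for longer horizons. They give upper and lower bounds, using an auxiliary problem with prepaid trading opportunities. No exact solution for a general horizon appears to be known, even at $\beta=1$.

This paper gives such a solution for deterministic policies, a constant fee $c$, and any $\beta>0$. It makes three contributions. (1) The best guarantee from every history and an optimal policy are found for all $T$ and $c\ge0$, with the formula of Lan (2023) as the case $c=0$. The optimal competitive ratio follows when $c<m$. The solution rests on a structure theorem: the protection levels against which nature strictly prefers a price jump form a single interval. (2) For $c>0$, the guarantee is shown to be exactly constant beyond a finite critical horizon, and is then attained by a fixed ladder of reservation prices. (3) For $c\downarrow0$ with $\beta,m,M$ fixed, sharp asymptotics are found for the critical horizon, and for the guarantee when $T\sqrt c$ has a positive or infinite limit.

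Several ideas are borrowed. Protection against a crash to $m$ is the threat principle of El-Yaniv et al. (2001). Ladders of reservation prices are familiar from $k$-search (Lorenz et al. 2009), and trigger-and-target rules under fixed costs from Scarf (1960). A square-root loss from small fixed fees also occurs in stochastic portfolio choice (Altarovici et al. 2015). The asymptotic analysis adapts the monotone scheme method of Barles and Souganidis (1991), with a limit formula in the style of Hopf (1965).

Section 2 formulates the problem and introduces a one-dimensional recursion, whose properties are established in Section 3. Section 4 presents the solution, Section 5 treats small fees, and Section 6 concludes.

## 2. Formulation.

One unit must be sold in periods $t=1,\dots,T$. The trader sees $p_t\in[m,M]$ and then sells $x_t\ge0$, with $\sum_t x_t=1$. The reward and the ex post optimum are

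$$r(x,p)=\sum_t p_tx_t-c\,|\{t:x_t>0\}|,\qquad r^*(p)=\max_t p_t-c,$$

and the regret is $\beta r^*-r$ with $\beta>0$. As in Lan (2023), policies are deterministic. This matters here: if only the expected regret on a fixed price path counted, the trader could sell everything at a random time and pay one fee.

Given the history $h_t$ before period $t$, let $q_t$ be the remaining stock, $r_t$ the revenue net of fees, and $\hat p_t$ the highest price seen, with $\hat p_1=m$. Let $R_t=r_t+mq_t-c$ if $q_t>0$, and $R_t=r_t$ otherwise. Let $D_{t-1}(h_t;\beta)$ be the infimum over policies of the worst-case regret given $h_t$, and write $D(\beta,T)=D_0(h_1;\beta)$.

With $\Delta=M-m>0$, normalize the price, stock and fee by

$$u=\frac{p-m}{\Delta},\qquad z=\frac q\beta,\qquad \gamma=\frac c{\beta\Delta}.$$

For a target regret $d$, define the *protection level* $a$ by

$$\beta(m+\Delta a-c)-R_t=d. \tag{1}$$

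Waiting leaves $a$ unchanged. Selling $y\in(0,z)$ at price $u$ changes it to $a+uy-\gamma$, and selling everything changes it to $a+uz$. The target is met exactly when the final level is at least the highest normalized price.

For continuous $f$ on $(0,1]$, define a step for the seller and a step for nature:

$$\mathcal Sf(u)=\min\left\{\frac{1-u}{u},\ \min_{u\le b\le1}\left[\frac{\gamma+b-u}{u}+f(b)\right]\right\}, \tag{2}$$

$$\mathcal Nf(a)=\max_{a\le u\le1}\left[1-\frac au+f(u)\right]. \tag{3}$$

The first term in (2) represents selling everything, and the second a partial sale that raises the level to $b$. Put

$$Q_1(a)=1-a,\qquad E_n=\mathcal SQ_n,\qquad Q_{n+1}=\mathcal NE_n .$$

It will be shown that $Q_n(a)$ is the stock needed to defend level $a$ for $n$ periods.

It is convenient to write $\tilde f(a)=f(a)+\ln a$ and $\varphi(y)=y-1-\ln y\ge0$. Then (2) and (3) become

$$\widetilde{\mathcal Sf}(u)=\min\Big\{\varphi(1/u),\ \frac\gamma u+\min_{u\le b\le1}\big[\varphi(b/u)+\tilde f(b)\big]\Big\},\qquad \widetilde{\mathcal Nf}(a)=\max_{a\le u\le1}\big[\tilde f(u)-\varphi(a/u)\big]. \tag{4}$$

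## 3. Properties.

Two elementary lemmas come first.

**Lemma 1.** *The functions $Q_n,E_n$ are continuous on $(0,1]$, vanish at $1$, and are nondecreasing in $n$ and $\gamma$. Each $Q_n$ is strictly decreasing, and $E_n\le Q_{n+1}$. If $\gamma=0$, then $Q_n(a)=n(1-a^{1/n})$. If $\gamma>0$ and $n\ge2$, then $Q_n(0+)=\infty$.*

Proof: Both steps preserve continuity, nonnegativity and the value $0$ at $1$. They are monotone in $f$ and $\gamma$. Taking $u=1$ in (3) gives $Q_2\ge Q_1$, hence monotonicity in $n$. Taking $u=a$ gives $E_n\le Q_{n+1}$. A maximizer $u$ at $a$ is feasible at any $a'<a$, so $Q_{n+1}(a')\ge Q_{n+1}(a)+(a-a')/u$.

If $\gamma=0$ and $Q_n(a)=n(1-a^{1/n})$, then $\tilde Q_n$ is increasing, so $E_n=Q_n$ by (4). The inequality $a/u+nu^{1/n}\ge(n+1)a^{1/(n+1)}$, which is tight at $u=a^{n/(n+1)}$, then gives $Q_{n+1}$. The last claim follows from $E_n(u)\ge\min(1-u,\gamma)/u$. ∎

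**Lemma 2.** *Let $J$ be an interval $(0,\mu]$ or $[\lambda,\mu]$ in $(0,1]$, on which $\tilde f$ is continuous and nonincreasing. Then $\min_{b\in J,\,b\ge u}[\varphi(b/u)+\tilde f(b)]$ is nonincreasing in $u\in(0,\mu]$. If $J=(0,1]$, then $\widetilde{\mathcal Sf}$ is nonincreasing and $\mathcal Nf=f$.*

Proof: For $u<u'\le\mu$ and $b$ feasible at $u$, take $b'=\min(bu'/u,\mu)$. Then $b'\in J$, $b'\ge b$ and $1\le b'/u'\le b/u$, so neither term increases. The remaining claims follow from (4). ∎

In the rest of this section $\gamma>0$.

### 3.1. Ladders.

A *ladder* from $a$ is a sequence of rungs $a=a_1\le\dots\le a_K\le1$. With the convention $a_{K+1}=1-\gamma$, its lots are $y_i=(\gamma+a_{i+1}-a_i)/a_i$. Define

$$L(a)=\min_{K\ge1}\ \min_{a=a_1\le\dots\le a_K\le1}\ \sum_{i=1}^K\frac{\gamma+a_{i+1}-a_i}{a_i}. \tag{5}$$

A ladder with $K$ rungs costs at least $(K-1)\gamma$, so the minimum is attained with $K$ locally bounded in $a$. For each $K$ the inner problem is convex in the variables $\ln a_i$.

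For $a<1$, an optimal ladder has distinct rungs below $1$, since otherwise deleting a rung would reduce the sum. The first-order conditions therefore give

$$a_i^2=a_{i-1}(a_{i+1}+\gamma),\qquad i=2,\dots,K. \tag{6}$$

**Lemma 3.** *The function $L$ is continuous and strictly decreasing, with $L(1)=0$ and $L(a)\ge-\ln a$. Moreover, $\mathcal SL=\mathcal NL=L$ and $Q_n,E_n\le L$. With $\theta=(1+0.4\sqrt\gamma)^{-1}$, there is $Q_n=L$ on $[\theta^{n-1},1]$.*

Proof: Let $L_K$ be the minimum over ladders with at most $K$ rungs. Then $\tilde L_1(u)=\varphi(1/u)$ and $L_{K+1}=\mathcal SL_K$. By (4) and Lemma 2, each $\tilde L_K$ is nonnegative and nonincreasing. On any compact subset of $(0,1]$, $L=L_K$ for large $K$. This gives the stated properties of $L$ and $\mathcal SL=\mathcal NL=L$. As $Q_1\le L$, induction gives $Q_n,E_n\le L$.

For the last claim, put $v=\theta^{n-1}$ and assume inductively that

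$$Q_n=L\ \text{ on }[v,1],\qquad Q_n(b)\ge1-b/v+L(v)\ \text{ for }b\le v. \tag{7}$$

This holds for $n=1$. It suffices to prove $E_n=L$ on $[\theta v,1]$, since (3) then gives (7) for $n+1$. On $[v,1]$ there is $E_n=\mathcal SL=L$.

Take an optimal ladder from $v$ and let $w=\gamma+a_2$, so that $w=1$ if it has one rung. Then $\sqrt w-\sqrt v\le\sqrt\gamma$. Otherwise $\sqrt{wv}$ would be an admissible new second rung, and inserting it would change the sum by $[\gamma-(\sqrt w-\sqrt v)^2]/v<0$.

Now let $u\in[\theta v,v]$ and $\delta=1-u/v$, so that $\delta\le\sqrt\gamma/(\sqrt\gamma+2.5)$. Then

$$w-u\le 2\sqrt\gamma+\gamma+0.4\sqrt\gamma,\qquad\text{hence}\qquad \delta(w-u)\le\gamma .$$

Lowering the first rung from $v$ to $u$ shows that

$$L(u)\le L(v)+w\delta/u\le L(v)+\delta+\gamma/u .$$

By (7), every choice $b\in[u,v]$ in (2) costs at least $L(v)+\delta+\gamma/u$. Every other choice costs at least $\mathcal SL(u)=L(u)$. Thus $E_n(u)=L(u)$. ∎

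### 3.2. The Jump Band.

Choosing $u=a$ in (3) represents a price barely above the protection level, which forces a fee at almost no gain. Choosing $u>a$ represents a price jump. Define the *bands*

$$B_1=(0,1),\qquad B_{n+1}=\{a\in(0,1):Q_{n+1}(a)>E_n(a)\},$$

so that $B_{n+1}$ is the set of levels at which nature strictly prefers a jump.

**Theorem 1.** *Let $\gamma>0$ and $n\ge1$.*

*(i) The band $B_n$ is empty or an open interval $(\lambda_n,\mu_n)$. If it is empty, so is $B_{n+1}$. The function $\tilde Q_n$ is strictly increasing on $B_n$ and nonincreasing on each component of $(0,1]\setminus B_n$.*

*(ii) On $B_n$ there is $Q_n'=-1/X_n$, where $X_n$ is concave and nondecreasing, and $a<X_n(a)\le\mu_n$. Here $X_1\equiv1$ and*

$$X_{n+1}(a)=\max\Big\{u\in B_n:\ u\le\mu_{n+1},\ \ \gamma+\frac{u^2}{X_n(u)}\le a\Big\}. \tag{8}$$

*(iii) For $a\in B_n$, put $u_n=a$ and $u_{j-1}=X_j(u_j)$. Then $u_j\in B_j$ for $j\ge1$, $u_0=1$, and*

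$$Q_n(a)=J_n(a):=\sum_{j=1}^n\Big(1-\frac{u_j}{u_{j-1}}\Big)+\gamma\sum_{j=1}^{n-1}\frac1{u_j}. \tag{9}$$

*(iv) For $a\notin B_n$,*

$$Q_n(a)=\min\left\{L(a),\ \min\left[\sum_{j=k+1}^n\frac{\gamma+b_{j-1}-b_j}{b_j}+J_k(b_k)\right]\right\}. \tag{10}$$

*The inner minimum is over $1\le k<n$ and $a=b_n\le\dots\le b_k$, with $b_j\notin B_j$ for $j>k$ and $b_k\in B_k$. It is omitted if there is no such sequence.*

Proof: Parts (i)–(iii) are proved together by induction, and are clear for $n=1$. If $B_n$ is empty, Lemma 2 shows that $\tilde E_n$ is nonincreasing and $Q_{n+1}=E_n$, so $B_{n+1}$ is empty. Assume therefore that $B_n=(\lambda,\mu)$.

*The seller's step.* Split the choices in (4) into two groups:

$$F(u)=\frac\gamma u+\min_{u\le b\le\mu}\big[\varphi(b/u)+\tilde Q_n(b)\big],\qquad u\le\mu,$$

$$U(u)=\min\Big\{\varphi(1/u),\ \frac\gamma u+\min_{\max(u,\mu)\le b\le1}\big[\varphi(b/u)+\tilde Q_n(b)\big]\Big\}.$$

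Then $\tilde E_n=\min(F,U)$ on $(0,\mu]$, and $\tilde E_n=U$ on $[\mu,1]$. By Lemma 2, $U$ is nonincreasing.

Recall that $\tilde Q_n$ increases on $B_n$. For $u\le\lambda$, the minimum in $F$ can thus be restricted to $b\le\lambda$, so $F$ is nonincreasing on $(0,\lambda]$ by Lemma 2. For $u\in B_n$, the minimum is at $b=u$. Hence on $B_n$,

$$F(u)=\frac\gamma u+\tilde Q_n(u),\qquad F'(u)=\frac{u-I(u)}{u^2},\qquad I(u):=\gamma+\frac{u^2}{X_n(u)} .$$

The function $I$ is convex, because $u^2/x$ is jointly convex and nonincreasing in $x>0$, while $X_n$ is concave. Also $I(u)\ge\gamma+u^2/\mu$. The set $\{u\in B_n:I(u)<u\}$ is therefore empty or an interval $(\alpha,\omega)$, with $\alpha>0$ and $\omega<\mu$. The function $F$ increases strictly on this interval and is nonincreasing on each side of it.

If the interval is empty, or if $F(\alpha)\ge U(\alpha)$, then $\tilde E_n$ is nonincreasing on $(0,1]$. In that case $B_{n+1}$ is empty and the induction step is complete. Otherwise $F-U$ is strictly increasing on $[\alpha,\omega]$, and we put

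$$\mu'=\max\{u\in[\alpha,\omega]:F(u)\le U(u)\}>\alpha. \tag{11}$$

Then $\tilde E_n$ is nonincreasing on $(0,\alpha]$ and on $[\mu',1]$, and

$$E_n(u)=\gamma/u+Q_n(u)\quad\text{on }[\alpha,\mu']. \tag{12}$$

*Nature's step.* Let

$$g_a(u)=1-a/u+E_n(u)=\tilde E_n(u)-\varphi(a/u)-\ln a .$$

This function decreases strictly on any subinterval of $[a,1]$ where $\tilde E_n$ is nonincreasing. On $(\alpha,\mu')$ its derivative is $(a-I(u))/u^2$. Consequently $B_{n+1}$ contains $(\alpha,\mu')$ and contains no $a\ge\mu'$. A level $a\le\alpha$ belongs to $B_{n+1}$ exactly when

$$\max_{\alpha\le u\le\mu'}\big[\tilde E_n(u)-\varphi(a/u)\big]>\tilde E_n(a). \tag{13}$$

The left side increases in $a$, while the right side is nonincreasing. Since $B_{n+1}$ is open, it equals $(\lambda',\mu')$ for some $\lambda'\le\alpha$. Outside this interval $\tilde Q_{n+1}=\tilde E_n$, which is nonincreasing on each component.

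For $a\in B_{n+1}$, any maximizer $v$ of $g_a$ on $[a,1]$ satisfies $\max(a,\alpha)<v\le\mu'$. Its left derivative is nonnegative, so $I(v)\le a$. Thus (8) is well defined and $X_{n+1}(a)\ge v$. By convexity, $I\le a$ on $[v,X_{n+1}(a)]$, so $X_{n+1}(a)$ is also a maximizer. Together with (12), this proves (9) for $n+1$.

The set $\{(u,a):u\in B_n,\ u\le\mu',\ I(u)\le a\}$ is convex. Hence $X_{n+1}$ is concave, and so continuous, on $B_{n+1}$. It is clearly nondecreasing. For nearby $a,a'\in B_{n+1}$, using each maximizer at the other point gives

$$\frac{a-a'}{X_{n+1}(a)}\le Q_{n+1}(a')-Q_{n+1}(a)\le\frac{a-a'}{X_{n+1}(a')} .$$

Therefore $Q_{n+1}'=-1/X_{n+1}$ and $\tilde Q_{n+1}'(a)=1/a-1/X_{n+1}(a)>0$. This completes the induction.

For (iv), note that $Q_j=\mathcal SQ_{j-1}$ outside $B_j$. Every sequence in (10) thus gives an upper bound on $Q_n(a)$, and so does $L(a)$. Conversely, follow minimizers in (2) starting from $(n,a)$, choosing the first term in case of a tie. The choice $b=1$ is then never made. Either the sequence enters a band, which gives a candidate in (10), or it ends with the first term. In the latter case it is a ladder, and costs at least $L(a)$. ∎

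The band endpoints are located successively by the scalar conditions (11) and (13). By (8), the path in (9) satisfies

$$u_j^2=u_{j-1}(u_{j+1}-\gamma)\qquad\text{unless }u_j=\mu_{j+1}.$$

This recurrence and (6) are two different deformations of the geometric progression found in the problem without fees.

Theorem 1 also shows that each extra period costs at least one normalized fee, until $L$ is reached.

**Lemma 4.** *For all $n\ge1$, there is $Q_{n+1}\ge E_n\ge\min(L,\,Q_n+\gamma)$.*

Proof: For $n=1$, use $E_1(a)=\min\{(1-a)/a,\ \gamma/a+Q_1(a)\}$. Let $n\ge2$ and $E_n(a)<L(a)$. As $\mathcal SL=L$, the minimum in (2) is attained at some $b$ with $Q_n(b)<L(b)$. By induction, $Q_n(b)\ge Q_{n-1}(b)+\gamma$. There are three cases.

If $a\notin B_n$, then $E_n(a)\ge E_{n-1}(a)+\gamma=Q_n(a)+\gamma$.

If $a\in B_n$ and $b\le\mu_n$, then $\tilde E_n(a)\ge\gamma+\tilde Q_n(b)\ge\gamma+\tilde Q_n(a)$.

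If $a\in B_n$ and $b>\mu_n$, then

$$\tilde E_n(a)\ge\frac\gamma{\mu_n}+\varphi(b/\mu_n)+\tilde Q_{n-1}(b)+\gamma\ge\tilde E_{n-1}(\mu_n)+\gamma=\tilde Q_n(\mu_n)+\gamma\ge\tilde Q_n(a)+\gamma. \qquad∎$$

## 4. Analytic Solution.

Define

$$A_n(z)=\inf\{a\in(0,1]:Q_n(a)\le z\},\qquad P_n(q)=m+\Delta A_n(q/\beta),$$

where $Q_n$ is given by Theorem 1 if $c>0$, and by Lemma 1 if $c=0$.

**Theorem 2.** *Let $c\ge0$ and $\beta>0$. For any history $h_t$ with $q_t>0$, and with $n=T-t+1$, the minimal worst-case regret over deterministic policies is*

$$D_{t-1}(h_t;\beta)=\beta\big(\max(\hat p_t,P_n(q_t))-c\big)-R_t. \tag{14}$$

*It is attained by the following policy. In period $T$, sell everything. In period $t<T$, wait if $p_t\le\max(\hat p_t,P_n(q_t))$. Otherwise let $u=(p_t-m)/\Delta$. If $E_{n-1}(u)=(1-u)/u$, sell everything. If not, sell down to the stock $\beta Q_{n-1}(b)$, where $b$ is a minimizer in (2) for $E_{n-1}(u)$.*

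Proof: Let $\hat u$ be the highest normalized price seen, and let $z=q_t/\beta$. By (1), it suffices to show that a target can be guaranteed exactly when its level satisfies

$$a\ge\max(\hat u,A_n(z)), \tag{15}$$

and that the stated policy then guarantees it. Proceed by induction on $n$.

*Sufficiency.* The policy does not depend on the target, so assume equality in (15). For $n=1$ there is $a+z\ge1$, so the final level $a+uz$ is at least $\max(\hat u,u)$.

Let $n\ge2$. If $u\le a$, the policy waits, and (15) persists because $A_{n-1}\le A_n$. If $u>a$, apply (3) at levels decreasing to $a$ to get

$$a+uz\ge u\,(1+E_{n-1}(u)).$$

When the policy sells everything, the right side is $1$, so the target is met. Otherwise $u\le b<1$ and $z'=Q_{n-1}(b)>0$, and the inequality reads $a+uz\ge\gamma+b+uz'$. Thus the sale $z-z'$ is positive. The new level is at least $b\ge\max(\hat u,u,A_{n-1}(z'))$, and the induction hypothesis applies.

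*Necessity.* If $a<\hat u$, nature quotes $u=0$ until the end. The level never rises, so the target is missed. Suppose next that $\hat u\le a<A_n(z)$, and choose $a'\in(a,A_n(z))$, so that $Q_n(a')>z$. For $n=1$ there is $a+z<1$, and nature quotes $1$.

For $n\ge2$, (3) at $a'$ provides a price $u>a$ with

$$a+uz<u\,(1+E_{n-1}(u))\le1. \tag{16}$$

Nature quotes this price. If the trader waits, the level is below $u$, and the target is missed as before. If the trader sells everything, the final level is below $1$, and nature quotes $1$ next.

If the trader sells $y\in(0,z)$, the new level is $b=a+uy-\gamma<1$. By induction, the target can still be guaranteed only if $b\ge u$ and $z-y\ge Q_{n-1}(b)$. But then

$$a+uz\ge\gamma+b+uQ_{n-1}(b)\ge u\,(1+E_{n-1}(u)),$$

which contradicts (16). ∎

At $c=0$, Lemma 1 gives $A_n(z)=(\max\{0,1-z/n\})^n$, and (14) is exactly the formula in Theorem 7 of Lan (2023). The policy in that paper uses the slightly lower trigger $P_{n-1}$, and both policies attain the guarantee in that case.

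**Corollary 1.** *The best regret guarantee is*

$$D(\beta,T)=\beta\Delta A_T(1/\beta)-(1-\beta)(m-c). \tag{17}$$

*If $c<m$, the largest ratio $r/r^*$ that a deterministic policy can guarantee is the unique root $\beta_0\in(0,1]$ of (17), where $\gamma=c/(\beta\Delta)$ varies with $\beta$.*

Proof: Use $t=1$ in (14) to get (17). The rest follows the argument of Lemmas 4 and 5 in Lan (2023). As $r^*\in[m-c,M-c]$, the function $D(\cdot,T)$ is continuous and strictly increasing, with $D(0+,T)<0\le D(1,T)$. A policy guarantees $r\ge\beta r^*$ exactly when its worst-case regret at $\beta$ is nonpositive. ∎

**Corollary 2.** *Let $c>0$. Let $a_\infty$ solve $L(a_\infty)=1/\beta$, and put $D_\infty=\beta\Delta a_\infty-(1-\beta)(m-c)$. There is a critical horizon*

$$T^*\le1+\left\lceil\frac1{\beta\ln(1+0.4\sqrt\gamma)}\right\rceil$$

*such that $D(\beta,T)$ increases strictly in $T$ up to $T^*$, and equals $D_\infty$ for all $T\ge T^*$.*

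*For $T\ge T^*$ the following policy is optimal. Take an optimal ladder from $a_\infty$ in (5). Sell the lot $\beta y_i$ the first time the price exceeds $m+\Delta a_i$, and sell any remainder in period $T$.*

Proof: Since $Q_T\le L$, there is $A_T(1/\beta)\le a_\infty$, with equality exactly when $Q_T(a_\infty)=L(a_\infty)$. As $a_\infty\ge e^{-1/\beta}$, Lemma 3 gives equality at the stated bound and beyond.

Suppose $a=A_T(1/\beta)<a_\infty$. If $a>0$, then $Q_T(a)=1/\beta<L(a)$. Lemma 4 gives $Q_{T+1}(a)>1/\beta$, so $A_{T+1}(1/\beta)>a$. If $a=0$, the same conclusion follows from Lemma 1. This proves the claims about $T^*$.

For the policy, start at level $a_1=a_\infty$. Whenever lots $i,\dots,K$ remain, the level is at least $a_i$ and no earlier price exceeds $a_i$. Indeed, selling lots $i,\dots,j$ with $j<K$ raises the level by at least $\sum_{l=i}^j(a_ly_l-\gamma)=a_{j+1}-a_i$. Selling all remaining lots at a price above $a_K$ raises it by at least $\sum_{l=i}^K a_ly_l\ge1-a_i$, so the target is met. Finally, the remaining stock is at least $1-a_i$, so (15) holds in the last period. ∎

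This contrasts with the case $c=0$, where the guarantee increases strictly with $T$ for all $T>1/\beta$.

## 5. Small Fees.

Throughout this section $\beta,m,M$ are fixed and $\varepsilon=\sqrt\gamma\downarrow0$.

### 5.1. The Limit Function.

Let $g(y)=\operatorname{sgn}(y)\sqrt{2|y|}$, which is the inverse of $v\mapsto v|v|/2$. For $\tau>0$ and $s\ge0$, define

$$W_C(\tau,s)=C\tau+\int_0^s g(e^v-C)\,dv,\qquad H(\tau,s)=\min_{C\ge0}W_C(\tau,s). \tag{18}$$

Put $H(\infty,s)=W_0=2\sqrt2\,(e^{s/2}-1)$. Define also

$$\sigma(y,C)=\frac{g(y)-g(y-C)}{C},\qquad \tau^*(s)=\max_{C>0}\int_0^s\sigma(e^v,C)\,dv. \tag{19}$$

Since $W_C-W_0=C\big(\tau-\int_0^s\sigma(e^v,C)\,dv\big)$, there is $H(\tau,s)=H(\infty,s)$ exactly when $\tau\ge\tau^*(s)$.

For a $C^1$ function $w(\tau,s)$, write

$$G[w]=w_\tau+\tfrac12w_s|w_s|-e^s .$$

Each $W_C$ satisfies $G[W_C]=0$. As $G$ is not convex in the gradient, the kinks of $H$ need a separate argument.

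**Lemma 5.** *Let $\pi$ be a probability measure on the minimizers in (18). Put $\bar C=\int C\,d\pi$ and $\bar g=\int g(e^s-C)\,d\pi$. Then $\bar C+\tfrac12\bar g|\bar g|\le e^s$.*

Proof: The claim is equivalent to $\bar g\le g(e^s-\bar C)$, which is trivial if the minimizer is unique. This covers $s=0$, so let $s>0$. There is $\partial W_C/\partial C=\tau-\psi(C)$, where

$$\psi(C)=\int_0^s\big(2|e^v-C|\big)^{-1/2}dv .$$

This function is continuous, strictly increasing on $[0,1]$, and strictly decreasing on $[e^s,\infty)$. In between, with $y=\sqrt C$,

$$\psi(C)=\frac{\sqrt2}{y}\Big[\operatorname{arcosh}y+\arccos\big(ye^{-s/2}\big)\Big].$$

The bracket is strictly concave in $y$, so this expression is strictly quasiconcave. Hence $\psi$ first increases strictly and then decreases strictly, and $W_C$ has at most one positive minimizer $C^*$. It remains to treat the case where both $0$ and $C^*$ are minimizers. Then $C^*$ attains the maximum in (19).

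For $C\le y$ there is $\sigma(y,C)=2/(\sqrt{2y}+\sqrt{2(y-C)})$. For $C=y(1+r^2)$ with $r\ge0$, there is $\sigma(y,C)=\sqrt{2/y}\,(1+r)/(1+r^2)$. So $\sigma(y,\cdot)$ increases up to $\kappa y$ and decreases strictly afterwards, where $\kappa=4-2\sqrt2$.

Every integrand in (19) therefore decreases for $C\ge\kappa e^s$, which gives $C^*\le\kappa e^s$. For $0<\bar C\le C^*$ it follows that

$$\bar g=g(e^s)-\bar C\,\sigma(e^s,C^*)\le g(e^s)-\bar C\,\sigma(e^s,\bar C)=g(e^s-\bar C).$$

The case $\bar C=0$ is immediate. ∎

### 5.2. Asymptotic Solution.

Let $\rho_n(s)=\tilde Q_n(e^{-s})$, $\eta_n(s)=\tilde E_n(e^{-s})$ and $k(y)=e^y-1-y$. Then $\rho_1(s)=-k(-s)$, and (4) becomes

$$\eta_n(s)=\min\Big\{k(s),\ \varepsilon^2e^s+\min_{0\le y\le s}\big[\rho_n(s-y)+k(y)\big]\Big\}, \tag{20}$$

$$\rho_{n+1}(s)=\max_{0\le y\le s}\big[\eta_n(s-y)-k(-y)\big]. \tag{21}$$

**Lemma 6.** *Let $w$ be $C^1$ on $[\tau_1,\tau_2]\times[0,\bar s]$. For all sufficiently small $\varepsilon$, all $n$, and all $\tau\in[\tau_1,\tau_2-\varepsilon]$, the following hold on $[0,\bar s]$.*

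*(i) If $G[w]>0$ and $w(\cdot,0)>0$, then $\rho_n\le\varepsilon w(\tau,\cdot)$ implies $\rho_{n+1}\le\varepsilon w(\tau+\varepsilon,\cdot)$.*

*(ii) If $G[w]<0$ and $w(\cdot,0)<0$, then $\rho_n\ge\varepsilon w(\tau,\cdot)$ implies $\rho_{n+1}\ge\varepsilon w(\tau+\varepsilon,\cdot)$.*

Proof: Choose $\Lambda,\delta>0$ with $|w_s|\le\Lambda$ and $|w(\cdot,0)|\ge\delta$. Put $h=w(\tau,\cdot)$ and $j(s)=e^s-\frac12(h'(s)^+)^2$. All error terms below are uniform in $n,\tau,s$.

On $[0,\bar s]$ there is $k(\pm y)\ge e^{-\bar s}y^2/2$. When $\rho_n$ or $\eta_n$ is replaced by $\varepsilon h+O(\varepsilon^2)$, only $y=O(\varepsilon)$ therefore matters in (20) and (21). For such $y$,

$$\varepsilon h(s-y)=\varepsilon h(s)-\varepsilon h'(s)y+o(\varepsilon^2),\qquad k(\pm y)=y^2/2+o(\varepsilon^2).$$

The resulting quadratics are optimized over $y\ge0$ at $y=\varepsilon h'(s)^+$ in (20), and at $y=\varepsilon h'(s)^-$ in (21). These choices are feasible if $s\ge\varepsilon\Lambda$.

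(i) For $s\ge\varepsilon\Lambda$, the first choice gives $\eta_n\le\varepsilon h+\varepsilon^2j+o(\varepsilon^2)$. This also holds for $s<\varepsilon\Lambda$, where $\eta_n\le k(s)=O(\varepsilon^2)$ and $\varepsilon h\ge\varepsilon\delta-O(\varepsilon^2)$. By (21),

$$\rho_{n+1}\le\varepsilon h+\varepsilon^2\big(e^s-\tfrac12h'|h'|\big)+o(\varepsilon^2)=\varepsilon w(\tau+\varepsilon,\cdot)-\varepsilon^2G[w]+o(\varepsilon^2),$$

which proves (i).

(ii) The first term of (20) satisfies

$$k(s)\ge s^2/2\ge\varepsilon\Lambda s-\varepsilon^2\Lambda^2/2\ge\varepsilon h(s)+\varepsilon\delta-O(\varepsilon^2).$$

Bounding the second term by the minimum of the quadratic gives $\eta_n\ge\varepsilon h+\varepsilon^2j-o(\varepsilon^2)$ throughout. For $s\ge\varepsilon\Lambda$, the second choice of $y$ then gives

$$\rho_{n+1}\ge\varepsilon w(\tau+\varepsilon,\cdot)-\varepsilon^2G[w]-o(\varepsilon^2).$$

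For $s<\varepsilon\Lambda$, use $\rho_{n+1}\ge\rho_1\ge-s^2/2$ and $\varepsilon w\le-\varepsilon\delta+O(\varepsilon^2)$. ∎

**Theorem 3.** *Fix $\beta,m,M$ and put $s_0=1/\beta$. If $c\downarrow0$ and $T\sqrt{c/(\beta\Delta)}\to\bar\tau\in(0,\infty]$, then*

$$D(\beta,T)=\beta\Delta e^{-s_0}-(1-\beta)m+e^{-s_0}H(\bar\tau,s_0)\sqrt{\beta\Delta c}+o(\sqrt c). \tag{22}$$

*Moreover, as $c\downarrow0$, the critical horizon satisfies*

$$T^*=(\tau^*(s_0)+o(1))\sqrt{\beta\Delta/c}. \tag{23}$$

Proof: Put $\bar s=s_0+1$. The main step is to show that

$$\rho_T(s_\varepsilon)/\varepsilon\to H(\bar\tau,s_0)\qquad\text{whenever }s_\varepsilon\to s_0. \tag{24}$$

*Upper bound.* Fix $C\ge0$ and $\delta>0$, and let $w=W_C+\delta(1+s)$ for $\tau\ge0$. Then $G[w]>0$ and $w(\cdot,0)>0$. For small $\varepsilon$,

$$\rho_1(s)\le-e^{-\bar s}s^2/2\le\varepsilon w(0,s)\qquad\text{on }[0,\bar s].$$

If $\bar\tau<\infty$, iterating Lemma 6(i) gives $\rho_T\le\varepsilon w((T-1)\varepsilon,\cdot)$. Let $\delta\downarrow0$ and minimize over $C$. If $\bar\tau=\infty$, take $C=0$. Then $w$ does not depend on $\tau$, so the iteration continues indefinitely.

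*Lower bound.* First let $\bar\tau<\infty$. Fix $\delta>0$ and $\tau_0\in(0,\bar\tau)$. Lemma 1 gives $\rho_n(s)\ge n(1-e^{-s/n})-s\ge-s^2/(2n)$. With $n_0=\lceil\tau_0/\varepsilon\rceil$, it follows that $\rho_{n_0}(s)\ge-\varepsilon\bar s s/(2\tau_0)$ on $[0,\bar s]$.

Choose $C_0$ with $g(e^{\bar s}-C_0)\le-\bar s/(2\tau_0)$, and put $\tau_1=\min(\tau_0,\delta/C_0)$. Since $H\le W_{C_0}$,

$$\rho_{n_0}\ge\varepsilon\,\big(H(\tau_1,\cdot)-\delta\big). \tag{25}$$

On $\Omega=[\tau_1,\bar\tau+1]\times[0,\bar s]$, all minimizers in (18) lie in some interval $[0,C_1]$. For $\nu>0$ define the $C^1$ function

$$H^\nu=-\nu\ln\int_0^{C_1}e^{-W_C/\nu}\,dC .$$

It converges to $H$ uniformly on $\Omega$ as $\nu\downarrow0$. Its gradient is the mean of $(C,g(e^s-C))$ under the probability density proportional to $e^{-W_C/\nu}$.

If $\nu\downarrow0$ along a convergent sequence of points in $\Omega$, every weak limit of these measures is supported on the minimizers at the limit point, because $W$ is jointly continuous. Lemma 5 and compactness therefore provide a $\nu$ with $G[H^\nu]<\delta$ and $|H^\nu-H|<\delta$ on $\Omega$.

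Now $w=H^\nu-\delta\tau-2\delta$ has $G[w]<0$. It also has $w(\cdot,0)<0$, since $H(\cdot,0)=0$. By (25), $\rho_{n_0}\ge\varepsilon w(\tau_1,\cdot)$. Iterating Lemma 6(ii), and using that $H$ is nondecreasing in $\tau$, gives

$$\liminf\rho_T(s_\varepsilon)/\varepsilon\ge H(\bar\tau-\tau_0,s_0)-\delta(\bar\tau+3).$$

Let $\delta,\tau_0\downarrow0$. The case $\bar\tau=\infty$ follows from monotonicity in $T$ and the case $\bar\tau=\tau^*(s_0)$. This proves (24).

*The guarantee.* Apply (24) to $Q_T(e^{-s})=s+\rho_T(s)$ at $s=s_0-\varepsilon(H(\bar\tau,s_0)\pm\delta)$. The resulting values are $s_0\mp\varepsilon\delta+o(\varepsilon)$. As $Q_T$ is monotone and $\delta$ is arbitrary,

$$A_T(s_0)=e^{-s_0}\big(1+\varepsilon H(\bar\tau,s_0)+o(\varepsilon)\big).$$

Substituting into (17) gives (22).

*The critical horizon.* By Lemma 3, on $[e^{-\bar s},1]$ there is $L=Q_n$ for all large $n$. The case $\bar\tau=\infty$ thus describes $L$ and $D_\infty$. For $\tau<\tau^*(s_0)$, (22) gives $D(\beta,\lceil\tau/\varepsilon\rceil)<D_\infty$ for small $c$, so $\liminf\varepsilon T^*\ge\tau^*(s_0)$.

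For $T_0=\lceil\tau^*(s_0)/\varepsilon\rceil$, apply (24) at $s_\varepsilon=-\ln a_\infty$ to get $L(a_\infty)-Q_{T_0}(a_\infty)=o(\varepsilon)$. By Lemma 4, each further period closes this gap or reduces it by at least $\varepsilon^2$. Hence $T^*\le T_0+o(1/\varepsilon)$, which proves (23). ∎

### 5.3. Examples.

For two periods and $0<\gamma<1/4$, Theorem 1 gives $B_2=(\lambda,\mu)$ with $\lambda=(1-\sqrt{1-4\gamma})/2$ and $\mu=1-\sqrt\gamma$. The jump is $X_2(a)=\min(\sqrt{a-\gamma},\mu)$, and

$$Q_2(a)=\begin{cases}1-a+\gamma/a,&0<a\le\lambda,\\ 2-2\sqrt{a-\gamma},&\lambda\le a\le\mu^2+\gamma,\\ (1-a)/\mu,&\mu^2+\gamma\le a\le\mu,\\ (1-a)/a,&\mu\le a\le1.\end{cases}$$

Inside the third range, the required stock is strictly below both neighboring expressions. There the trader gains by letting the first price decide between a partial and a complete sale.

For absolute regret ($\beta=1$), numerical evaluation of (19) gives $\tau^*(1)\approx1.18$, attained near $C=2.5$. The critical horizon is thus asymptotically about $1.18\sqrt{\Delta/c}$. Beyond it,

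$$D(1,T)=\frac\Delta e+2\sqrt2\,\big(e^{-1/2}-e^{-1}\big)\sqrt{\Delta c}+o(\sqrt c),$$

and the coefficient of $\sqrt{\Delta c}$ is about $0.675$.

For comparison, consider prepaying for $K$ sales, in the spirit of Wang et al. (2023). The best $K$-rung ladder without fees is geometric, and prepaying its fees gives the bound $\Delta(1+1/K)^{-K}+(K-1)c$. Minimizing over $K$ gives the coefficient $\sqrt{2/e}\approx0.858$. This bound overstates the leading cost of the fee by about 27%.

## 6. Conclusion.

This paper extends the analytic solution of one-way trading under the ARM criterion to a constant fee per sale, for deterministic policies and prices in a fixed interval. The guarantee keeps the form it has without fees, with the power function replaced by the inverse of $Q_n$. That function is described by one band of price jumps, reached from outside through a ladder. The description is exact for every horizon, although the band endpoints are defined recursively rather than in closed form.

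A positive fee also changes the role of time. Additional periods stop affecting the guarantee at a finite horizon, which is of order $c^{-1/2}$ for small fees. Fees that vary over time, and the dependence of the optimal sales on $\beta$ when $c>0$, are left for future research.
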